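# Adaptive Data Analysis for Martingales and Markov Chains under Generalized Concentrability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, how many adaptively chosen statistical queries can be answered from a Markov chain that mixes only with respect to the class of queries. If the concentrability constant of that class is at most $\Gamma$, then answering $k$ queries to accuracy $\alpha$ takes
$$\tilde\Theta\Big((1+\Gamma)\big(\alpha^{-2}+k^{2/3}\alpha^{-4/3}\big)\Big)$$
observations. At constant accuracy, $n$ observations therefore support about $n^{3/2}$ queries. The previous bounds were about $n$ and $n^2$. The lower bound applies to every mechanism and already holds for martingale data, where $\Gamma=0$. It holds even when the observations are binary vectors, each coordinate is independent of the entire past, and the analyst asks only for coordinate means. The matching upper bound is attained by a polynomial-time mechanism that knows neither the chain nor the class.

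## 1 Introduction

In this paper, we study the reuse of dependent data. An analyst asks for the means of bounded functions $f_1,\dots,f_k$ and chooses each function after seeing the earlier answers. A mechanism holding $n$ observations must answer every query to accuracy $\alpha$. For independent observations, Dwork et al. (2015a) and Bassily et al. (2016) showed that noisy empirical means succeed with
$$n=\tilde O(\sqrt k/\alpha^2).$$
At constant accuracy this allows about $n^2$ queries, which is optimal (Hardt and Ullman, 2014; Steinke and Ullman, 2015).

When the queries are fixed in advance, independence matters little. By Azuma's (1967) inequality, it is enough that each query has the correct conditional mean given the past. We call such observations *martingale data*. More generally, Chen et al. (2023) proved Hoeffding's inequality for Markov chains that converge summably in the integral probability metric (IPM) generated by the functions of interest. Their generalized concentrability condition covers martingale data, uniformly ergodic chains (Glynn and Ormoneit, 2002), and non-irreducible chains that converge in Wasserstein distance (Sandrić and Šebek, 2023).

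Much less is known about adaptive queries. Bassily and Freund (2016) showed that concentration of the individual queries allows about $n$ of them. Kontorovich et al. (2022) recovered $n^2$, with an additional error that measures dependence in total variation. Rapoport et al. (2025) proved that, under concentration alone, noise addition cannot answer more than $O(n)$ queries. They left open which structural assumptions or other algorithms break this barrier. This leads to our question: *do the conditions that replace independence for fixed queries also replace it for adaptive queries, and if not, how many queries do they support?*

We show that they support about $n^{3/2}$ queries, and that this limit is already reached by martingale data.

| Assumption | Queries at constant accuracy | Reference |
|---|---|---|
| Independent data | $\tilde\Theta(n^2)$ | Bassily et al. (2016); Steinke and Ullman (2015) |
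| Small Gibbs dependence | $\tilde\Theta(n^2)$ | Kontorovich et al. (2022) |
| Concentrated queries, noise addition | $\tilde\Theta(n)$ | Bassily and Freund (2016); Rapoport et al. (2025) |
| Martingale data | $\tilde\Theta(n^{3/2})$ | This paper |
| Concentrability constant $\Gamma$ | $\tilde\Theta\big((n/(1+\Gamma))^{3/2}\big)$ | This paper |

*Table 1: Adaptive queries supported by $n$ observations.*

Section 2 describes the model, and Section 3 states the results. Section 4 relates them to earlier work, and Section 5 gives two applications. The proofs of the main results are in the Appendix.

### 1.1 Contributions

1. *Separating Martingale Data from Independent Data.* No mechanism answers more than $\tilde O(\alpha^2n^{3/2})$ adaptive queries from martingale data. The attack respects the order of time, and every query it asks is exactly unbiased from every state.

2. *Passing the Linear Barrier.* We give an efficient mechanism that attains this bound under generalized concentrability. It needs no irreducibility, no geometric rate of convergence, and no mixing assumption on products of queries.

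3. *The Minimax Sample Complexity.* The two bounds match in $k$, $\alpha$ and $\Gamma$ simultaneously, up to logarithmic factors.

### 1.2 Notations

Let $\{X_t\}_{t\ge0}$ be a Markov chain on a Polish space $\mathbb X$, with kernel $P$ and invariant probability measure $\pi$. We write $\pi(f)=\int f\,d\pi$ and $[n]=\{1,\dots,n\}$. Intervals of indices contain only integers. The map $\mathrm{clip}_r$ is the projection onto $[-r,r]$. The letters $c$ and $C$ denote positive absolute constants, and $\tilde O,\tilde\Theta$ hide logarithmic factors. All strategies are assumed jointly measurable.

## 2 Overview of the Model

### 2.1 Generalized Concentrability

Let $\mathbf F$ be a class of measurable functions from $\mathbb X$ to $[-1,1]$, and let $\mathrm{IPM}_{\mathbf F}(\mu,\nu)=\sup_{f\in\mathbf F}|\mu(f)-\nu(f)|$. The **concentrability constant** of Chen et al. (2023) is
$$\Gamma_{\mathbf F}=\sup_{x\in\mathbb X}\sum_{i=1}^\infty \mathrm{IPM}_{\mathbf F}\big(P^i(x,\cdot),\pi\big).$$
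The martingale case is $\Gamma_{\mathbf F}=0$. It means that $Pf\equiv\pi(f)$ for every $f\in\mathbf F$.

### 2.2 Adaptive Queries

The mechanism receives $X_1,\dots,X_n$. The analyst knows $P$ and the initial distribution, and has random coins independent of the chain. In round $j\in[k]$, the analyst chooses $f_j\in\mathbf F$ from the coins and the earlier answers. The mechanism then returns $a_j\in\mathbb R$.

A mechanism is **$(\alpha,\delta)$-accurate** for $k$ queries at level $\Gamma$ if
$$\mathbb P\Big[\max_{j\le k}|a_j-\pi(f_j)|>\alpha\Big]\le\delta$$
for every kernel with $\Gamma_{\mathbf F}\le\Gamma$, every initial distribution, and every analyst. Let $n^*(k,\alpha,\Gamma)$ be the least $n$ for which every pair $(\mathbb X,\mathbf F)$ admits an $(\alpha,1/4)$-accurate mechanism.

## 3 Main Results

### 3.1 A Lower Bound for Martingale Data

**Theorem 1.** *Let $n$ be a sufficiently large power of two, let $n^{-1/2}\le\alpha\le1/100$, and let $k\ge C\alpha^2n^{3/2}\ln^7n$. There is a $D$ such that the following holds for $\mathbb X=\{-1,1\}^D$ and the class $\mathbf F$ of coordinate functions. For every mechanism, there are a kernel with $\Gamma_{\mathbf F}=0$, an initial state and an analyst such that*
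$$\mathbb P\Big[\max_{j\le k}|a_j-\pi(f_j)|>\alpha\Big]\ge 3/4.$$

**Proof:** See Appendix A.1. ∎

**Remark.** A binary variable with constant conditional mean is independent of the past. Hence, for every $f\in\mathbf F$ in Theorem 1, the values $f(X_1),\dots,f(X_n)$ are exactly i.i.d. The mechanism knows $\mathbf F$ and has unlimited computing power.

**Remark.** Informally, the martingale condition fixes conditional means but leaves conditional covariances free. The covariances of later observations can therefore carry messages about earlier ones, at about one bit per $\alpha^2n$ queries. Each message names a rare event that a block of about $\sqrt n$ observations has missed. The analyst can then bias the block and restore the mean on the missed event, where the mechanism never sees it. There are about $\sqrt n$ blocks, which gives $\alpha^2n^{3/2}$ queries.

### 3.2 A Mechanism under Generalized Concentrability

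Let $\tau=\max\{1,\lceil\Gamma\rceil\}$. For a power of two $m\ge2$, set
$$N=m^2,\qquad d=1+\log_2m,\qquad \Lambda=10\ln(3km/\delta),$$
$$b=2000\,dm\sqrt\Lambda,\qquad \eta=\frac{b}{192\,dm^2},\qquad H=\Big\lfloor\frac{m}{4000\,d\Lambda}\Big\rfloor,\qquad \sigma=\frac{\alpha}{\sqrt{8\Lambda}}.$$

Split the first $(d+1)N\tau$ observations into consecutive **segments** $0,\dots,d$. Split each segment into $N$ consecutive cells of length $\tau$. Let $y_{\ell,t}(f)$ be the average of $f$ over cell $t$ of segment $\ell$, and put $S_\ell(f)=\sum_{t\le N}y_{\ell,t}(f)$.

Let $\mathcal D$ be the family of dyadic subintervals of $[N]$ of length at most $m$. Define
$$\Phi_\ell(f)=\Big(\sum_{t\in A}y_{\ell,t}(f)-\frac{|A|}{N}S_\ell(f)\Big)_{A\in\mathcal D}.$$
The mechanism keeps vectors $w_0,\dots,w_d\in\mathbb R^{\mathcal D}$, initially zero. They define corrected sums
$$c_\ell(f)=S_\ell(f)-\eta\langle w_\ell,\Phi_\ell(f)\rangle .$$

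> **Algorithm 1.** On receiving $f_j$:
>
> 1. While fewer than $H$ updates have been made in total and some $\ell<d$ has $|c_\ell(f_j)-c_{\ell+1}(f_j)|>b$, take the smallest such $\ell$. Let $s$ be the sign of $c_\ell(f_j)-c_{\ell+1}(f_j)$, and make an **update at edge $\ell$**:
> $$w_\ell\leftarrow w_\ell+2s\,\Phi_\ell(f_j),\qquad w_{\ell+1}\leftarrow w_{\ell+1}-s\,\Phi_{\ell+1}(f_j).$$
> 2. Return $a_j=c_0(f_j)/N+\sigma Z_j$, where $Z_j$ is a fresh standard normal variable.

**Theorem 2.** *Let $\alpha,\delta\in(0,1/2]$ and $\Gamma\ge0$. For a suitable $m=m(k,\alpha,\delta)$, Algorithm 1 is $(\alpha,\delta)$-accurate for $k$ queries at level $\Gamma$, on every $(\mathbb X,\mathbf F)$, provided that*
$$n\ge C(1+\Gamma)\Big(\frac1{\alpha^2}+\frac{k^{2/3}}{\alpha^{4/3}}\Big)\ln^6\frac{2k}{\alpha\delta}.$$

**Proof:** See Appendix A.2. ∎

**Remark.** The analyst may overfit segment $0$. Segment $1$ corrects the resulting error and is exposed only through the list of its corrections. It is corrected in turn by segment $2$, and so on. The bounds on the numbers of corrections decrease geometrically, so the last segment is never exposed.

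**Remark.** The algorithm makes at most $kn$ function evaluations and $O(kn+n^{3/2})$ arithmetic operations. Its proof applies to any process, Markov or not, that satisfies $\sum_{i\ge1}|\mathbb E[f(X_{t+i})\mid X_0,\dots,X_t]-\pi(f)|\le\Gamma$ for every history and every $f\in\mathbf F$.

### 3.3 The Minimax Sample Complexity

**Corollary 3.** *For all $k\ge1$, $\alpha\le1/100$ and $\Gamma\ge0$,*
$$\frac{c}{\ln^5(k/\alpha)}\ \le\ \frac{n^*(k,\alpha,\Gamma)}{(1+\Gamma)\big(\alpha^{-2}+k^{2/3}\alpha^{-4/3}\big)}\ \le\ C\ln^6(k/\alpha).$$

**Proof:** See Appendix A.3. ∎

## 4 Comparison to Existing Results

### 4.1 Independent Data and Uniformly Ergodic Chains

Independent data have $\Gamma_{\mathbf F}=0$, so the $O(n^2)$ limit of Steinke and Ullman (2015) applies to our model. We know of no smaller limit for martingale data before Theorem 1. The dependence on $\alpha$ for independent data is studied by Nissim et al. (2018) and Gribelyuk et al. (2026), and we claim no improvement in that setting.

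If $\mathbf F$ contains all measurable functions into $[-1,1]$, then $\Gamma_{\mathbf F}<\infty$ implies uniform ergodicity. Thinning the chain then recovers the independent rate up to logarithms. Theorem 1 rules out any such reduction for general IPMs, even when the chain converges in one step.

Our attack builds on interactive fingerprinting (Hardt and Ullman, 2014; Steinke and Ullman, 2015). It uses the integration-by-parts form of the fingerprinting lemma (Dwork et al., 2015c), the truncated scores of Nissim et al. (2018), and a secret permutation of columns as in Boneh and Shaw (1998). The new ingredients are the messages carried by covariances and their use to create bias through missed events.

### 4.2 Concentrated Queries

Generalized concentrability makes each fixed query concentrated. The results of Bassily and Freund (2016) and Rapoport et al. (2025) therefore give a nearly linear number of queries at constant $\alpha$ and $\Gamma$. Theorem 2 gains a factor of about $\sqrt n$.

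We borrow their comparison with an oracle that adds noise to the true mean. Checking answers against a holdout, and counting the descriptions of failed checks, come from Dwork et al. (2015b). Updating a model after each failed check follows the perceptron and private multiplicative weights (Hardt and Rothblum, 2010). The Doob martingale in Lemma 7 is that of Chen et al. (2023) and Douc et al. (2018, Chapter 23).

### 4.3 Gibbs Dependence

Kontorovich et al. (2022) obtain error $\alpha+2\psi$ from $\tilde O(\sqrt k/\alpha^2)$ observations. Here $\psi$ measures, in total variation, how much the other observations reveal about a given one. This bound can be vacuous under generalized concentrability.

For example, take $X_{t+1}=(X_t+\varepsilon_{t+1})/10$ on $[0,1)$ with independent uniform digits $\varepsilon_t$. Bounded $1$-Lipschitz functions have $\Gamma_{\mathbf F}\le1/9$. However, each state determines the previous one, and the stationary chain has $\psi=1$.

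## 5 Applications

### 5.1 Model Validation along a Trajectory

Suppose that models are fitted one after another, each using the reported validation scores of its predecessors.

**Corollary 4.** *Assume that $\sup_x\sum_{i\ge1}W_1(P^i(x,\cdot),\pi)\le\Gamma$, where $W_1$ is the Wasserstein distance. Assume that the loss of every model is a $1$-Lipschitz function from $\mathbb X$ to $[-1,1]$. Then $\tilde O((1+\Gamma)(\alpha^{-2}+k^{2/3}\alpha^{-4/3}))$ observations suffice to report the stationary risks of $k$ such models to accuracy $\alpha$, with high probability.*

**Proof:** The IPM generated by these losses is at most $W_1$, so Theorem 2 applies. ∎

### 5.2 Gradient Descent with a Reused Trajectory

Let $R(\theta)=\pi(l(\theta,\cdot))$ for $\theta\in\mathbb R^p$. Assume that $\nabla R$ is $1$-Lipschitz and $R(\theta_0)-\inf R\le1$. Assume also that $\partial_il(\theta,\cdot)\in\mathbf F$ and $\partial_iR(\theta)=\pi(\partial_il(\theta,\cdot))$ for all $i$ and $\theta$.

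**Corollary 5.** *If $\Gamma_{\mathbf F}\le\Gamma$ and $\epsilon\le1$, then $\tilde O((1+\Gamma)p^{4/3}\epsilon^{-8/3})$ observations suffice for gradient descent to visit a point with $\|\nabla R\|\le\epsilon$, with high probability.*

**Proof:** Run $T=\lceil4/\epsilon^2\rceil$ steps $\theta_{s+1}=\theta_s-\hat g_s$. Obtain $\hat g_s$ from Algorithm 1 with $k=pT$ and $\alpha=\epsilon/(2\sqrt p)$. Smoothness gives
$$R(\theta_{s+1})\le R(\theta_s)-\tfrac12\|\nabla R(\theta_s)\|^2+\tfrac12\|\hat g_s-\nabla R(\theta_s)\|^2.$$
Summing yields $\min_s\|\nabla R(\theta_s)\|^2\le2/T+\epsilon^2/4\le\epsilon^2$. ∎

## 6 Conclusion

Martingale data match independent data for fixed queries, but they support polynomially fewer adaptive queries. The exponent is $3/2$, and it is the same for every finite bound on the concentrability constant. Several questions remain.

- Does the exponent increase if products of two or more queries also have constant conditional means?
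- Our lower bound uses a very large dimension and a fixed initial state. Does it persist in moderate dimension, or from a stationary start?
- What are the correct logarithmic factors?

## Appendix A. Proofs of Section 3

Notation introduced in each subsection is local to it.

### A.1 Proof of Theorem 1

We first consider a simpler game. Let $U_1,\dots,U_n$ be i.i.d. **labels** and let $\omega$ be an independent **seed**. A **causal strategy** specifies targets $\mu_j(\omega)\in[-1/2,1/2]$ and values
$$Y_{j,t}=y_{j,t}(\omega,a_1,\dots,a_{j-1};U_1,\dots,U_t)\in[-1,1].$$
A **blind mechanism** computes $a_j$ from its own coins and the values $(Y_{i,t})_{i\le j,\,t\le n}$. The **defect** at $(j,t)$ is
$$\big|\mathbb E_{U'}\,y_{j,t}(\omega,a_1,\dots,a_{j-1};U_1,\dots,U_{t-1},U')-\mu_j\big|,$$
where $U'$ is a fresh label and all other arguments are held fixed.

**Lemma 6.** *For $n$ and $\alpha$ as in Theorem 1, there is a causal strategy with $k\le C\alpha^2n^{3/2}\ln^7n$ rounds that has the following property. Against every blind mechanism, with probability at least $0.9$, all defects are at most $n^{-5}$ and $|a_j-\mu_j|\ge3\alpha/2$ for some $j$.*

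**Proof:** We define and analyze a reference run, and then turn it into a causal strategy. Throughout, $n$ is large.

**Step 1: Parameters and randomness.** Set
$$\lambda=7\sqrt{\ln n},\qquad\kappa=\frac1{8\lambda},\qquad\gamma=\frac1{100\sqrt n},\qquad p=\frac{\gamma}{4\lambda^2}.$$
Let $h=2^L$ be the largest power of two with $hp\le\lambda^{-4}$, and put $h_\ell=2^{-\ell}h$ for $0\le\ell\le L$. The rounds form $K$ **epochs** of length $R$, and we use two thresholds:
$$K=\frac{100(L+2)n}{h},\qquad R=\Big\lceil\frac{\alpha^2\lambda^6}{p^2}\Big\rceil,\qquad \Theta=\frac{Rp}{20},\qquad\Theta'=Rp\lambda^2.$$
Then $k=KR=O(\alpha^2n^{3/2}\lambda^{14})$, and $k\le n^2$.

The label $U_t$ consists of:

- a colour $\chi_{\ell,t}$, uniform on $\{0,\dots,h_\ell\}$, for each $0\le\ell\le L$;
- a standard normal $\xi_{j,t}$ for each round $j$;
- a standard normal $g_t$ for each epoch.

The seed consists of:

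- a variable $\nu_j$, uniform on $[-1/4,1/4]$, and a standard normal $\zeta_j$, for each round;
- a standard normal $z_{\ell,j}(\theta)$ for each $\ell$, each round, and each colour $\theta$;
- a uniform sign $\varsigma$ for each epoch.

All these variables are independent. We suppress the epoch index on $g_t$ and $\varsigma$. Put $\mu_j=\nu_j+\sqrt2\,p\,\zeta_j$.

Partition $[n]$ into consecutive **$\ell$-blocks** of length $h_\ell$. The colours $\chi_{\ell,t}$ in an $\ell$-block miss at least one of the $h_\ell+1$ possible values. Call the least missed value the **gap** of the block.

**Step 2: The reference run.** We maintain fronts
$$n=T_{-1}\ge T_0\ge\dots\ge T_L\ge T_{L+1}=0,$$
with $T_0=\dots=T_L=0$ initially. **Zone $\ell$** is $(T_\ell,T_{\ell-1}]$. For $\ell\le L$ it is a union of $\ell$-blocks. If it is nonempty, its first block is its **head** and the rest is its **tail**. We write $z_{\ell,j}$ for $z_{\ell,j}(\theta)$ evaluated at the gap of the current head.

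Each head point is either active or silenced. In round $j$, silenced points and points of zone $L+1$ have value $\tilde Y_{j,t}=0$. The other values are as follows.

| Zone | Active head point | Tail point |
|---|---|---|
| $1\le\ell\le L$ | $\nu_j+\kappa\xi_{j,t}$ | $\nu_j+(\kappa/h_\ell)z_{\ell,j}$ |
| $0$ | $\mu_j+\kappa\xi_{j,t}$ | $\mu_j+\varsigma g_tu_j/\gamma$ |

Here $A_j$ denotes the set of active head points of zone $0$, and
$$u_j=-\frac{\mu_j-\nu_j}2+\frac{p^2}{\kappa}\sum_{t\in A_j}\xi_{j,t}+p\Big(\frac12-\frac{p^2|A_j|}{\kappa^2}\Big)^{1/2}z_{0,j}.\tag{1}$$

The mechanism receives the values $\mathrm{clip}_1(\tilde Y_{j,t})$ and returns $a_j$. Put $e_j=\mathrm{clip}_{2\alpha}(a_j-\nu_j)$, and put $x_{j,t}=(\tilde Y_{j,t}-\nu_j)/\kappa$ for active head points.

Each head keeps two kinds of scores. When a block becomes a head, and at the start of each epoch, its scores are reset to zero and all its points are made active.

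- An active point $t$ adds $e_jx_{j,t}$ to its score. It is silenced once the absolute value of its score exceeds $\Theta'$.
- A colour $\theta$ of the head of zone $\ell$ adds $e_jz_{\ell,j}(\theta)$ to its score.

Colour scores are inspected after every round if $\ell\ge1$, and only at the end of each epoch if $\ell=0$. If an inspected score exceeds $\Theta$, the least such colour is recorded as the **guess** for the block, and $T_\ell$ increases by $h_\ell$. Thus every point of zone $\ell\ge1$ lies in an $(\ell-1)$-block that has a guess.

**Step 3: A fingerprinting inequality.** Let $\mathcal H_j$ be generated by the mechanism's coins, all colours, all variables $g_t$ and $\varsigma$, and all variables of rounds before $j$. It determines the fronts and active sets of round $j$.

Suppose zone $0$ is nonempty. Put $w_j=\mu_j-\nu_j+u_j$, and $D_t=\kappa x_{j,t}$ for $t\in A_j$. Given $\mathcal H_j$, the variables $u_j,w_j,D_t$ are centered and jointly Gaussian. Equation (1) gives
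$$\begin{gathered}\operatorname{Var}u_j=\operatorname{Var}w_j=p^2,\qquad \operatorname{Cov}(u_j,w_j)=\operatorname{Cov}(u_j,D_t)=0,\\ \operatorname{Cov}(w_j,D_t)=2p^2,\qquad\operatorname{Cov}(D_s,D_t)=2p^2+\kappa^2\mathbf 1\{s=t\}.\end{gathered}\tag{2}$$
In particular, $u_j$ is conditionally independent of $(w_j,(D_t)_t)$. With $g'_t=g_t-\varsigma\gamma$, the tail values of zone $0$ can be written as
$$\tilde Y_{j,t}=\nu_j+w_j+g'_t\,(\varsigma u_j)/\gamma.\tag{3}$$

Let $G_j$ be the vector whose entries are:

- $w_j$, if zone $0$ is nonempty;
- $\kappa x_{j,t}$ for every active head point of every zone;
- $(\kappa/h_\ell)z_{\ell,j}$ for every nonempty zone $1\le\ell\le L$.

Condition on $\mathcal H_j$, and also on $u_j$ if zone $0$ is nonempty. Then $G_j$ is centered Gaussian and independent of $\nu_j$. Its covariance $\Sigma$ is nonsingular because $2p^2h<\kappa^2$. By (3), the answer is a function $a(\nu_j\mathbf 1+G_j)$.

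Define $Q_j=\sum_{\ell=0}^LQ_{\ell,j}$, where empty zones contribute zero and
$$Q_{0,j}=\frac{w_j}{p^2}-\frac{\sum_{t\in A_j}(D_t-2w_j)}{\kappa^2-2p^2|A_j|},\qquad Q_{\ell,j}=\frac{h_\ell}{\kappa}z_{\ell,j}+\frac1\kappa\sum_{t\text{ active in zone }\ell}x_{j,t}\quad(\ell\ge1).$$
By (2), $Q_j$ has covariance $1$ with every entry of $G_j$. Hence $Q_j=\mathbf 1^\top\Sigma^{-1}G_j$. Its variance is $O(p^{-2})$.

Let $\phi(v)=\mathbb E\,\mathrm{clip}_{2\alpha}(a(v\mathbf 1+G_j)-v)$. This function is Lipschitz. Differentiating the Gaussian density and the clipping map gives, for almost every $v$,
$$\phi'(v)=\mathbb E\big[e_jQ_j-\mathbf 1\{|a_j-\nu_j|<2\alpha\}\ \big|\ \nu_j=v\big].$$
Since $|\phi|\le2\alpha$, averaging over $v\in[-1/4,1/4]$ yields
$$\mathbb E\big[e_jQ_j-\mathbf 1\{|a_j-\nu_j|<2\alpha\}\ \big|\ \mathcal H_j\big]\ge-8\alpha\ge-0.08.\tag{4}$$

**Step 4: A good event.** Let $\mathcal G$ be the event that the following three statements hold.

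(a) All variables $\zeta_j,\ \xi_{j,t},\ g_t,\ z_{\ell,j}(\theta),\ u_j/p,\ w_j/p$ have absolute value at most $\lambda$.

(b) Every guess equals the gap of its block.

(c) In every epoch, $\sum_j\big(e_jQ_j-\mathbf 1\{|a_j-\nu_j|<2\alpha\}\big)\ge-0.1R$.

Statement (a) concerns $O(n^3)$ standard normal variables, and each violates it with probability at most $2n^{-24}$.

For (b), suppose $\theta$ is not the gap of the head of zone $\ell$ in round $j$. Then $z_{\ell,j}(\theta)$ is independent of $e_j$ given $\mathcal H_j$. The sum of $e_jz_{\ell,j}(\theta)$ over such rounds, within a fixed interval of at most $R$ rounds, is therefore sub-Gaussian with variance parameter $4\alpha^2R$. It exceeds $\Theta$ with probability at most $e^{-\lambda^6/3200}$. There are polynomially many choices of $\ell$, $\theta$ and the interval.

For (c), the summands are conditionally sub-Gaussian with constant $O(\alpha/p)$, because $|e_j|\le2\alpha$ and $\alpha\ge p$. By (4) and Azuma's inequality for sub-Gaussian increments, an epoch violates (c) with probability at most $e^{-c\lambda^6}$.

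Hence $\mathbb P(\mathcal G^c)\le1/n$.

**Step 5: Progress in one epoch.** Sums in this step run over one epoch. Let $E$ be the event that zone $0$ is nonempty and $\sum_je_jw_j\ge Rp^2/2$. Let $E^+=E\cap\{\sum_je_ju_j\ge0\}$. We prove three claims.

(i) On $\mathcal G$, if $|a_j-\nu_j|<2\alpha$ throughout the epoch, then either $E$ occurs or $T_1+\dots+T_L$ increases by at least $h$.

(ii) On $\mathcal G\cap E^+$, the front $T_0$ increases by $h$.

(iii) $\mathbb P(E)\le2\,\mathbb P(E^+)+0.01$.

On $\mathcal G$, every score increment has absolute value at most $4\alpha\lambda\le\Theta$. So point scores stay in $[-2\Theta',2\Theta']$, and colour scores in zones $\ell\ge1$ are at most $2\Theta$.

If zone $0$ is nonempty, put $V_j=\kappa^{-1}\sum_{t\in A_j}x_{j,t}$. Then $|\sum_je_jV_j|\le2h\Theta'/\kappa\le16R/\lambda$. From (1), statement (a) and $hp\lambda^3\le1/\lambda$, we obtain
$$Q_{0,j}=\frac{w_j}{p^2}-V_j+O(1/\lambda),\qquad \frac{w_j+u_j}{p^2}=2V_j+\frac{\sqrt2\,z_{0,j}}p+O(1/\lambda).$$
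Multiplying by $e_j$ and summing gives
$$\sum_je_jQ_{0,j}=\frac1{p^2}\sum_je_jw_j+O(R/\lambda),\tag{5}$$
$$\frac{\sqrt2}p\sum_je_jz_{0,j}=\frac1{p^2}\sum_je_j(w_j+u_j)+O(R/\lambda).\tag{6}$$

For (i), suppose $T_1+\dots+T_L$ increases by less than $h$. The heads of zones $\ell\ge1$ used during the epoch then have total size less than $2h$. By the bounds on the scores, a head of size $h_\ell$ contributes at most $4h_\ell\Theta'/\kappa$ to $\sum_je_jQ_j$. Their total contribution is at most $64R/\lambda$. But (c) gives $\sum_je_jQ_j\ge0.9R$. So zone $0$ is nonempty, and (5) implies $E$.

For (ii), equation (6) shows that the gap of the head of zone $0$ has final score at least $(1-o(1))Rp/(2\sqrt2)$. This exceeds $\Theta$.

For (iii), condition on the mechanism's coins, the colours, and the earlier epochs. Let $\mathcal V_j$ consist of $\nu_j$, $w_j$, $\varsigma u_j$, the $x_{j,t}$ of all active head points, and all $z_{\ell,j}(\theta)$ with $\ell\ge1$.

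By (2), the law of $\mathcal V_j$ given $\mathcal H_j$ depends only on the fronts and active sets, and not on $\varsigma$. By (3), the values shown to the mechanism are determined by the fronts, the active sets, $\mathcal V_j$ and $g'=(g'_t)_t$. Within the epoch $T_0$ is fixed, while the other fronts and the active sets are determined by earlier $\mathcal V_i$ and $a_i$. By induction, the sequence $(\mathcal V_j,a_j)_j$ is independent of $\varsigma$ given $g'$.

The laws of $g'$ under the two signs are $\mathcal N(\mp\gamma\mathbf 1,I_n)$. Their total variation distance is at most $\gamma\sqrt n=0.01$. Both $E$ and $\Xi=\sum_je_j\varsigma u_j$ are determined by $(\mathcal V_j,a_j)_j$. Exchanging the two signs therefore gives
$$\mathbb P(E,\ \varsigma\Xi<0)\le\mathbb P(E,\ \varsigma\Xi>0)+0.01.$$
Since $\varsigma\Xi=\sum_je_ju_j$, this proves (iii).

**Step 6: Counting epochs.** Let $\mathcal S$ be the event that $|a_j-\nu_j|<2\alpha$ in all rounds. Fronts never decrease and never exceed $n$. By (i), on $\mathcal G\cap\mathcal S$ the event $E$ occurs in all but at most $Ln/h$ epochs. By (ii), on $\mathcal G$ the event $E^+$ occurs in at most $n/h$ epochs. Taking expectations and using (iii),
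$$K\,\mathbb P(\mathcal G\cap\mathcal S)\le\frac{Ln}h+2\Big(\frac nh+K\,\mathbb P(\mathcal G^c)\Big)+0.01K.$$
Thus $\mathbb P(\mathcal G\setminus\mathcal S)\ge0.98-3/n\ge0.9$. On $\mathcal G$ we have $|\mu_j-\nu_j|\le\sqrt2p\lambda\le\alpha/2$. So on $\mathcal G\setminus\mathcal S$ some answer satisfies $|a_j-\mu_j|\ge3\alpha/2$.

**Step 7: The causal strategy.** Let $t$ lie in zone $\ell\in\{1,\dots,L+1\}$. Put $\bar y=\nu_j$ if $t$ is a head point, and $\bar y=\tilde Y_{j,t}$ otherwise. If $\chi_{\ell-1,t}$ equals the guess of the $(\ell-1)$-block containing $t$, replace the value at $t$ by
$$\mu_j-h_{\ell-1}(\bar y-\mu_j).\tag{7}$$
Finally, clip all values to $[-1,1]$ and all targets to $[-1/2,1/2]$.

This strategy is causal. Fronts and guesses depend only on the seed and the earlier answers. Whether $t$ is silenced depends, in addition, only on $U_t$. A tail value depends, in addition, only on its own label and the labels of the preceding head.

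On $\mathcal G$, no point has the guessed colour of its block, so the actual run coincides with the reference run.

It remains to bound the defects on $\mathcal G$. Replace $U_t$ by a fresh label, and first ignore silencing and clipping. In zone $0$, the value has mean $\mu_j$. In zone $\ell\ge1$, the replacement (7) occurs with probability $1/(h_{\ell-1}+1)$, and otherwise the mean is $\bar y$. The overall mean is again exactly $\mu_j$. In each case the second moment is $O(1)$.

By (a), the value (7) lies in $[-1,1]$. In zone $L+1$ it equals $2\mu_j$, and in the other zones its absolute value is at most $1/4+2\kappa\lambda+o(1)$. The remaining values lie in $[-1,1]$ unless the fresh $\xi_{j,t}$ or $g_t$ exceeds $\lambda$ in absolute value. This uses $\kappa\lambda=1/8$ and $\lambda^2p/\gamma=1/4$.

With the answers held fixed, each partial sum of the fresh label's score increments is Gaussian. Its variance is at most $4\alpha^2R$, and its mean has absolute value at most $2\sqrt2\,\alpha Rp\lambda/\kappa\le\Theta'/4$. So the label is silenced with probability at most $2Re^{-\lambda^{10}/32}$.

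Clipping or silencing thus occurs with probability $O(n^{-24})$. By the Cauchy–Schwarz inequality, every defect is $O(n^{-12})$. ∎

**Proof of Theorem 1:** It suffices to take $k$ as in Lemma 6.

*The chain.* Consider the $B$-ary tree of depth $n$, with $B$ sufficiently large. A **table** assigns a sign to every non-root node, in such a way that all internal nodes have the same number $r$ of positive children. The number $r$ may vary between tables.

Let $\mathcal C$ be the set of tables and $D=k|\mathcal C|$. Choose a uniformly random bijection between $[D]$ and $\mathcal C\times[k]$. Encode each non-root node by the vector in $\{-1,1\}^D$ whose coordinate corresponding to $(f,j)$ is the node's sign in $f$. Distinct nodes have distinct encodings.

From an internal node, the chain moves to a uniform child. From every other state, it moves to a uniform child of the root. It starts at a leaf, so $X_1,\dots,X_n$ encode a uniform path down the tree. A coordinate whose table has parameter $r$ has conditional mean $2r/B-1$ from every state. Hence $\Gamma_{\mathbf F}=0$.

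*The mechanism is effectively blind.* The sample is an $n\times D$ matrix. Tree automorphisms preserve $\mathcal C$ and act transitively on paths. The matrix is therefore a uniform arrangement of a fixed multiset of columns, whatever the path. Every pattern in $\{-1,1\}^n$ occurs in at least $k$ columns.

Our analyst will choose a table $f$ in round $j$ without using the bijection, and will ask for the coordinate of $(f,j)$. Given the path, the matrix, $f$ and the earlier interaction, that coordinate is uniform among the unqueried columns with the same pattern as $f$ on the path. The mechanism's view can thus be simulated from these patterns and independent coins.

*The analyst.* The analyst draws a seed and attaches independent labels to all nodes. In round $j$, it builds a table in three steps.

1. At each node of depth $t$, evaluate $y_{j,t}$ on the labels leading to that node.
2. Round each value independently to a sign with that mean.
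3. Let $r_j$ be the integer nearest to $B(1+\mu_j)/2$. In each family of siblings, flip a uniformly chosen set of the signs that are in excess, so that exactly $r_j$ are positive.

The resulting query satisfies $|\pi(f_j)-\mu_j|\le1/B<\alpha/2$.

Compare this interaction with the one in which the simulated mechanism sees the path's signs before step 3. The latter is a run of Lemma 6 against a blind mechanism. The two agree until step 3 first flips a node on the path.

Condition on the path and on the blind run, and suppose its defects are at most $n^{-5}$. The labels and rounding coins of the siblings of a path node are still independent. So the expected number of flips in its family is at most $Bn^{-5}/2+\sqrt B+2$. These flips are chosen among at least $B/5$ nodes. For large $B$, the path node is therefore flipped with probability at most $3n^{-5}$.

A union bound over the $kn\le n^3$ pairs $(j,t)$ shows that the mechanism errs by more than $\alpha$ with probability at least $0.9-3n^{-2}\ge3/4$. By averaging, the same holds for some fixed bijection. ∎

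### A.2 Proof of Theorem 2

Put $e_\ell(g)=S_\ell(g)-N\pi(g)$. Call $g$ **$x$-regular** on segment $\ell$ if
$$\|\Phi_\ell(g)\|^2\le64\,dm^2\qquad\text{and}\qquad|e_\ell(g)|\le m+22\sqrt{dx}\,\|\Phi_\ell(g)\|.\tag{8}$$
The next lemma shows that large errors are visible in the features, except with very small probability.

**Lemma 7.** *Fix a function $g$ in the convex hull of $\mathbf F\cup(-\mathbf F)$, and condition on the chain before segment $\ell$.*

1. *For $v>0$, we have $\mathbb P[|e_\ell(g)|>1+v]\le2e^{-v^2/(8N)}$.*
2. *For $1\le x\le m/(1000d)$, the function $g$ is $x$-regular on segment $\ell$ with probability at least $1-3Ne^{-x}$.*

**Proof:** Drop $\ell$ and $g$ from the notation. For an interval $A=(s,s']$, let $e_A=\sum_{t\in A}(y_t-\pi(g))$. Let $\mathcal F_t$ be generated by the chain up to the end of cell $t$, and put $M_t=\mathbb E[e_A\mid\mathcal F_t]$. Concentrability gives
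$$|M_t-e_{(s,t]}|\le\Gamma/\tau\le1\qquad(s\le t\le s').\tag{9}$$
Given $\mathcal F_{t-1}$, the variable $M_t$ therefore lies in an interval of length $4$. By Hoeffding's lemma, $e_A-M_s$ is sub-Gaussian given $\mathcal F_s$, with variance parameter $4|A|$. Since $|M_s|\le1$, this proves part 1.

A centered sub-Gaussian variable $W$ with variance parameter $v$ satisfies $\mathbb Ee^{W^2/(4v)}\le\sqrt2$. Hence
$$\mathbb E\big[\exp\big(e_A^2/(32|A|)\big)\mid\mathcal F_s\big]\le\sqrt2\,\exp(1/16)\le\exp(1).$$
Multiply these bounds over the dyadic intervals of one length $2^i\le m$. By Markov's inequality, the sum of their $e_A^2$ is at most $32(N+2^im)\le64m^2$, except with probability $\exp(-m)$.

Write $e=e_{[N]}$. The entries of $\Phi$ of any one length sum to zero, so
$$\|\Phi\|^2\le\sum_{A\in\mathcal D}e_A^2=\|\Phi\|^2+e^2\sum_{A\in\mathcal D}\frac{|A|^2}{N^2}\le\|\Phi\|^2+\frac{2e^2}m.\tag{10}$$
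This gives the first inequality in (8), except with probability $d\exp(-m)$.

Now take $A=[N]$ in the definition of $M_t$. Let $t_0=0$. Let $t_i$ be the first $t>t_{i-1}$ with $|M_t-M_{t_{i-1}}|\ge3$, or $N$ if there is none. Let $I\le N$ be the first index with $t_I=N$.

The sequence $(M_{t_i})_i$ is a martingale with increments bounded by $7$. Azuma's inequality and a union bound over $i\le N$ give
$$|e|\le1+7\sqrt{2Ix}\le11\sqrt{Ix},\tag{11}$$
except with probability $2N\exp(-x)$.

By (9), $|e_{(t_{i-1},t_i]}|\ge1$ for $i<I$. At most $m-1$ of these disjoint intervals cross a boundary between dyadic intervals of length $m$. Each of the others is a disjoint union of at most $2d$ members of $\mathcal D$. By the Cauchy–Schwarz inequality,
$$I\le m+2d\sum_{A\in\mathcal D}e_A^2.$$
Combining this with (10) and (11) gives
$$e^2\le121x\big(m+2d\|\Phi\|^2+4de^2/m\big).$$
Since $484dx/m\le1/2$, we obtain $e^2\le242xm+484dx\|\Phi\|^2$. As $242x\le m$, the second inequality in (8) follows. ∎

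**Proof of Theorem 2:** Put $\rho=(d+1)b/N$. We choose $m$ so that
$$H\ge3,\qquad\rho\le\alpha/2,\qquad k\rho^2/\sigma^2\le H\Lambda.\tag{12}$$
Since $d\le\Lambda$, we have $\rho=O(\Lambda^{5/2}/m)$ and $H\ge\lfloor m/(4000\Lambda^2)\rfloor$. So (12) holds for the least power of two
$$m\ge C\big(\alpha^{-1}+(k/\alpha^2)^{1/3}\big)\ln^{5/2}\frac{2k}{\alpha\delta}.$$
The number $(d+1)m^2\tau$ of observations used is then as claimed.

We analyze the **clipped run**, in which the answer is replaced by
$$a_j=\pi(f_j)+\mathrm{clip}_\rho\big(c_0(f_j)/N-\pi(f_j)\big)+\sigma Z_j.$$
It suffices to show that, with probability at least $1-\delta$, the clipping is never active and $|\sigma Z_j|\le\alpha/2$ for all $j$.

An **$r$-average** of a query sequence is a function $r^{-1}\sum_{i=1}^rs_if_{j_i}$ with signs $s_i$. Repetitions are allowed.

**Step 1: Segment $0$.** Let $\mathcal E_0$ be the event that, for all $r\le H$, every $r$-average of the queries is $4H\Lambda$-regular on segment $0$.

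Let $\mathbb Q$ be the law of the interaction whose answers are $\pi(f_j)+\sigma Z_j$. Under $\mathbb Q$ the queries are independent of the chain. Lemma 7 gives
$$\mathbb Q(\mathcal E_0^c)\le(3k)^H\cdot3Ne^{-4H\Lambda}\le e^{-3H\Lambda}.$$
Given the chain, the analyst's coins and the earlier answers, the clipped run shifts each Gaussian answer by at most $\rho$. Therefore $\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2\le\exp(k\rho^2/\sigma^2)\le e^{H\Lambda}$. By the Cauchy–Schwarz inequality, $\mathbb P(\mathcal E_0^c)\le e^{-H\Lambda}$.

**Step 2: Later segments.** A **record** is a finite list of pairs $(j,s)\in[k]\times\{-1,1\}$. Given $\ell\ge1$ and a record, we replay the clipped run with the same coins and noise, using only segments $0,\dots,\ell-1$.

In round $j$ of the replay, make updates at edges below $\ell-1$ as in Algorithm 1. When none is needed, inspect the next unused entry of the record. If it is $(j,s)$, add $2s\Phi_{\ell-1}(f_j)$ to $w_{\ell-1}$ and continue. Otherwise, release the answer. As before, allow at most $H$ updates.

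For a fixed record, the replayed queries lie in $\mathbf F$. They depend only on the coins, the noise, and the chain before segment $\ell$, so Lemma 7 applies to them.

Algorithm 1 always treats the smallest violated edge, and updates at edges $\ell$ and above leave $w_0,\dots,w_{\ell-1}$ unchanged. This gives the following property.

> (∗) At any moment of round $j$ before the cap $H$ is reached, the record of the updates made so far at edge $\ell-1$ reproduces the true queries $f_1,\dots,f_j$.

Let $\mathcal E_1$ be the following event. For all $\ell\ge1$, all $r\le H$, and all records of length at most $r$, every $r$-average of the replayed queries is $r\Lambda$-regular on segment $\ell$. There are at most $(3k)^{2r}$ choices of a record and an average. Hence
$$\mathbb P(\mathcal E_1^c)\le3Nd\sum_{r\ge1}(9k^2e^{-\Lambda})^r\le\delta/4.$$

Let $\mathcal E_2$ be the event that $|\sigma Z_j|\le\alpha/2$ for all $j$, and that the queries replayed for $\ell=d$ from the empty record satisfy $|e_d(f_j)|\le b$. The Gaussian tail bound and part 1 of Lemma 7 give $\mathbb P(\mathcal E_2^c)\le4ke^{-\Lambda}$.

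The three events hold together with probability at least $1-\delta$. We assume them from now on.

**Step 3: Counting updates.** Let $J_\ell$ be the current number of updates at edge $\ell$, with $J_{-1}=J_d=0$. Put $W=\sum_\ell2^\ell J_\ell$. We prove by induction over the updates that $W\le H/18$.

Consider the moment just after an update. By the induction hypothesis, at most $H/18+1<H$ updates have been made. We have $w_\ell=\Phi_\ell(h_\ell)$, where $h_\ell$ is a signed sum of $r_\ell=2J_\ell+J_{\ell-1}\le H$ queries.

By (∗), $\mathcal E_0$ and $\mathcal E_1$, every query asked so far satisfies the first inequality in (8) on every segment. Moreover, if $r_\ell>0$, then $h_\ell/r_\ell$ is $x_\ell$-regular on segment $\ell$, where $x_0=4H\Lambda$ and $x_\ell=r_\ell\Lambda$ for $\ell\ge1$.

Define the potential
$$\Psi=\sum_{\ell=0}^d2^\ell\Big(e_\ell(h_\ell)-\frac\eta2\|w_\ell\|^2\Big).$$
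It starts at zero. An update at edge $\ell$, with query $f$ and sign $s$, increases it by
$$2^{\ell+1}s\big(c_\ell(f)-c_{\ell+1}(f)\big)-2^\ell\eta\big(2\|\Phi_\ell(f)\|^2+\|\Phi_{\ell+1}(f)\|^2\big)\ \ge\ 2^\ell(2b-192\eta dm^2)=2^\ell b,$$
where the corrected sums are evaluated before the update. Hence $\Psi\ge bW$.

On the other hand, use regularity and maximize over $\|w_\ell\|$:
$$e_\ell(h_\ell)-\frac\eta2\|w_\ell\|^2\le r_\ell m+\frac{242\,dx_\ell}{\eta}\le r_\ell m+\frac{b\,x_\ell}{80\Lambda}.$$
We have $m+b/80\le b/64$ and $\sum_\ell2^\ell r_\ell=4W$. Therefore
$$bW\le\Psi\le\frac{bW}{16}+\frac{bH}{20}.$$
This gives $W\le H/18$ and completes the induction.

**Step 4: Accuracy.** The cap is never reached. Also $2^{d-1}J_{d-1}\le W<m=2^{d-1}$, so no update ever occurs at edge $d-1$. Thus $w_d=0$. By (∗) and $\mathcal E_2$, we have $|c_d(f_j)-N\pi(f_j)|\le b$ for all $j$.

When an answer is released, consecutive corrected sums differ by at most $b$. Hence $|c_0(f_j)/N-\pi(f_j)|\le\rho$. The clipping is never active, and every answer has error at most $\rho+\alpha/2\le\alpha$. ∎

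### A.3 Proof of Corollary 3

The upper bound is Theorem 2. For the lower bound, let $n_0=n^*(k,\alpha,0)$.

An accurate mechanism distinguishes i.i.d. signs of mean $2\alpha$ from i.i.d. signs of mean $-2\alpha$ with probability $3/4$. The relative entropy per observation is at most $9\alpha^2$. Pinsker's inequality gives $n_0\ge1/(18\alpha^2)$.

Choose a power of two $n_1$ with $18n_0\le n_1=O(n_0)$ that is large enough for Theorem 1. Then $n_1\ge\alpha^{-2}$, and the theorem forces $k<C\alpha^2n_1^{3/2}\ln^7n_1$. Consequently,
$$n_0\ge c\,(k/\alpha^2)^{2/3}/\ln^5(k/\alpha).$$

Finally, let $q=\lfloor\Gamma/2\rfloor+1\ge(1+\Gamma)/3$. Take a chain with $\Gamma_{\mathbf F}=0$ and hold each state for $q$ steps, using a counter that the queries ignore. The new chain has concentrability constant at most $2(q-1)\le\Gamma$. Its first $n$ observations can be produced from $\lceil n/q\rceil$ observations of the original chain.

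Hence $n_0\le\lceil n^*(k,\alpha,\Gamma)/q\rceil$. Since $n_0\ge2$, it follows that $n^*(k,\alpha,\Gamma)\ge qn_0/2$. ∎

## References

K. Azuma. Weighted sums of certain dependent random variables. *Tohoku Mathematical Journal*, 19(3):357–367, 1967.

R. Bassily and Y. Freund. Typical stability. arXiv:1604.03336, 2016.

R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman. Algorithmic stability for adaptive data analysis. In *STOC*, 2016.

D. Boneh and J. Shaw. Collusion-secure fingerprinting for digital data. *IEEE Transactions on Information Theory*, 44(5):1897–1905, 1998.

H. Chen, A. Gupta, Y. Sun, and N. Shroff. Hoeffding's inequality for Markov chains under generalized concentrability condition. arXiv preprint, 2023.

R. Douc, E. Moulines, P. Priouret, and P. Soulier. *Markov Chains*. Springer, 2018.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. In *STOC*, 2015a.

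C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. In *NeurIPS*, 2015b.

C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. In *FOCS*, 2015c.

P. W. Glynn and D. Ormoneit. Hoeffding's inequality for uniformly ergodic Markov chains. *Statistics & Probability Letters*, 56(2):143–146, 2002.

E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. P. Woodruff, H. Yu, and S. Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.

M. Hardt and G. N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In *FOCS*, 2010.

M. Hardt and J. Ullman. Preventing false discovery in interactive data analysis is hard. In *FOCS*, 2014.

A. Kontorovich, M. Sadigurschi, and U. Stemmer. Adaptive data analysis with correlated observations. arXiv:2201.08704, 2022.

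K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman. The limits of post-selection generalization. In *NeurIPS*, 2018.

E. Rapoport, E. Cohen, and U. Stemmer. Tight bounds for answering adaptively chosen concentrated queries. arXiv:2507.13700, 2025.

N. Sandrić and S. Šebek. Hoeffding's inequality for non-irreducible Markov models. *Statistics & Probability Letters*, 200:109870, 2023.

T. Steinke and J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. In *COLT*, 2015.
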